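\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Learning with an Almost Perfect Expert by Trimming the Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\^anzei and Peres showed that in multiclass prediction with $n$ experts, one of whom errs at most $b=o(\log n)$ times, the optimal expected number of mistakes is $(1+o(1))\log_4 n$, and they gave explicit bounds on the second order term. We give short, self-contained proofs of their upper and lower bounds. Our forecaster lines up the experts in the order of their predictions, ignores both ends of the line, and follows a random expert from the middle. Whenever it risks a mistake, one of the two ends is entirely wrong. This observation handles any number of classes, and the rest of the analysis is the inequality $1+x\le e^x$.
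\end{abstract}

\section{Introduction}

Suppose a forecaster must announce each evening whether tomorrow will bring sun, rain or snow. It first hears the guesses of $n$ experts, and it has been promised that one of them will be wrong at most $b$ times in all. Nothing else is known about the weather or the experts. How many mistakes should the forecaster expect to make?

The question goes back to Littlestone and Warmuth \cite{LW94} and Vovk \cite{Vovk90}. With two possible outcomes and $b=o(\log n)$, the answer has leading term $\log_4 n$ \cite{CFHHSW97}. Br\^anzei and Peres \cite{BP19} proved that the same is true for any number of outcomes, and determined the answer in this regime to within an additive $O(b)$.

The difficulty is already visible when $b=0$. Call an expert a \emph{leader} if it has not yet erred. Siding with the most popular opinion among the leaders costs at most $\log_2 n$ mistakes, and copying a uniformly random leader costs at most $\ln n$ in expectation (see \cite[Chapter 18]{KP17}). Neither analysis depends on the number of outcomes, but neither reaches $\log_4 n$. The known route to $\log_4 n$ is to assign each outcome a probability that is a nonlinear function of its share of the vote. With many outcomes, one must then prove that these probabilities add up to at most one, however the vote is split.

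We avoid this step by interpolating between the two simple rules. Line up the leaders so that those who agree stand together. The leader at the center of the line sides with the majority whenever there is one, while a uniform position in the line gives a random leader. Choosing a uniform position in a central window of the right width turns out to be exactly optimal. For $b>0$ we use the same rule with multiplicative weights.

\subsection{Our Results}

Fix any number $d\ge2$ of choices. For integers $n\ge1$ and $b\ge0$, let $\ell(n,b)$ be the minimax expected loss (number of mistakes) with $n$ experts, the best of whom errs at most $b$ times. The main result of \cite{BP19} consists of two upper bounds and a lower bound, and we prove all three.

\begin{theorem}[Upper Bound]\label{thm:ub}
For all $n$ and $b$,
$$\ell(n,b)\le \log_4 n+b\left[\log_4\big(\log_2(n+1)\big)+2\right]+\frac12 .$$
\end{theorem}

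\begin{theorem}[More Precise Upper Bound]\label{thm:precise}
If $1\le b<\ln(n)/2$, then
$$\ell(n,b)\le\left(1+\frac{2b}{\ln n}\right)\left(\log_4 n+b\log_4\frac{\log_2 n}{b}\right).$$
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lb}
For all $n$ and $b$, with $k=\lfloor\log_2 n\rfloor$,
$$\ell(n,b)\ge \frac k2+\frac12\left\lfloor\log_2\sum_{i=0}^b\binom ki\right\rfloor ,$$
and the adversary needs only two of the choices to force this loss.
\end{theorem}

Theorem \ref{thm:precise} is Theorem 2 of \cite{BP19}, and the other two are slightly stronger than their counterparts. Theorem 1 there has the constants $4$ and $1$ in place of $2$ and $1/2$. Theorem 3 there assumes $b\le k/5$, keeps only the term $\binom kb$ of the sum, and subtracts $b/2$.

Our contribution lies in the proofs. The upper bounds in \cite{BP19} pass through a minimax recursion on $(b+1)$-dimensional states, a description of the optimal adversary by linear programming, and an abstract theorem on potential functions. The potential must satisfy an inequality for every split of the experts and every subset of the choices. This is checked by reducing to even splits and then showing, by differentiation, that subsets of size two are the worst.

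None of these steps is needed here. Our forecaster is defined by sampling, so its probabilities add up to one automatically, and the number of choices never enters the analysis. The upper bounds follow from Lemmas \ref{lem:tails} and \ref{lem:general}, each proved in a few lines, by substituting two values of a parameter. For the lower bound, \cite{BP19} split the experts with each mistake count evenly and control the rounding errors by induction. We only ever split groups whose size is a power of two, so there is no rounding error to track.

The same rule also gives a short proof of the exact formula for $b=0$, which is Theorem 6 of \cite{BP19}. The proofs of the three theorems above do not use it.

\begin{theorem}[Perfect Expert]\label{thm:perfect}
With $k=\lfloor\log_2 n\rfloor$, we have $\ell(n,0)=\frac12\left(k-1+n/2^k\right)$.
\end{theorem}

\subsection{Further Related Work}

The closest algorithm to ours is that of Cesa-Bianchi, Freund, Haussler, Helmbold, Schapire and Warmuth \cite{CFHHSW97}, which builds on \cite{Vovk90}. For $d=2$, our forecaster is their algorithm $\mathbf P$ with its piecewise linear prediction function, and Lemma \ref{lem:general} is their loss bound. For general $d$, the bound in that lemma was obtained in \cite{BP19} with a different forecaster. What we add is to read the piecewise linear function as the choice of a random quantile, and to observe that in this form it works for every $d$. We have not seen this argument elsewhere.

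Comparing the total weight with the weight of the best expert is the method of \cite{LW94,Vovk90}, and the update by factors $1\pm\varepsilon$ is that of the Prod algorithm \cite{CMS07}. Our lower bound applies twice the standard construction in which the experts list all binary strings (cf.\ \cite{LW94}). It is an adaptive relative of the covering code lower bound of \cite{CFHW96}.

Sharper results for binary prediction appear in \cite{ALW06,FHMM23}. In particular, \cite{FHMM23} characterize the binary minimax loss for all $n$ and $b$ through the randomized Littlestone dimension. Multiclass prediction with bandit feedback is treated, up to constant factors, in \cite{FHMM24}.

\section{Preliminaries}

In each round $t=1,\dots,T$, every expert predicts a choice in $[d]=\{1,\dots,d\}$, the forecaster draws its own prediction, and the correct choice is revealed. An adversary selects the experts' predictions and the correct choice. It may use the whole past and the forecaster's current distribution, but it does not see the current draw. It must ensure that some expert errs at most $b$ times. Our forecasters and upper bounds do not depend on $T$, so they also cover an infinite game.

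Let $q_t$ be the probability that the forecaster's distribution in round $t$ assigns to wrong choices. The expected loss is $\mathbb E\sum_t q_t$, so for an upper bound it suffices to bound $\sum_t q_t$ on every play. For lower bounds, note that a round decided by a fair coin between two choices costs any forecaster at least $1/2$ in expectation.

\begin{definition}[Trimmed Rule]
Suppose the experts have nonnegative weights, not all zero, and let $0<\lambda\le1$. Divide $[0,1]$ into consecutive intervals, one per expert, with lengths proportional to the weights and arranged in increasing order of the experts' predictions. The \emph{middle} is the interval $[\frac{1-\lambda}2,\frac{1+\lambda}2]$, and the two remaining parts of $[0,1]$ are the \emph{tails}. The \emph{trimmed rule of width $\lambda$} draws a uniform point from the middle and follows the expert who owns it.
\end{definition}

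\begin{definition}[Margin]
The \emph{margin} $\mu\in[-1,1]$ of a round is the fraction of the weight on experts who are right minus the fraction on experts who are wrong.
\end{definition}

\begin{example}
Suppose choices $1,2,3$ receive fractions $0.2$, $0.5$, $0.3$ of the weight, and $\lambda=0.8$. The middle is $[0.1,0.9]$, so the three choices are predicted with probabilities $1/8$, $5/8$, $2/8$. If choice $1$ is correct, the rule errs with probability $7/8$ and the margin is $-0.6$.
\end{example}

\section{Properties of the Trimmed Rule}

The following lemma is all we need to know about the rule.

\begin{lemma}\label{lem:tails}
If the trimmed rule of width $\lambda$ errs with probability $q>0$, then $\mu\le\lambda(1-2q)$.
\end{lemma}

\begin{proof}
The experts who are right occupy an interval, possibly empty. If this interval met both tails, it would contain the middle and $q$ would be $0$. So one tail is entirely wrong. As the tails have equal length, together they contribute at most $0$ to the margin. The middle contributes $\lambda(1-q)-\lambda q$.
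\end{proof}

As a first application we solve the case of a perfect expert. A reader interested only in the main bounds may skip to the next section.

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
For $j\in\mathbb Z$ and $m\ge1$, put $f_j(m)=\frac12(j-1+m/2^j)$ and $f(m)=\min_j f_j(m)$. Since $f_{j+1}(m)-f_j(m)=\frac12(1-m/2^{j+1})$, the minimum is attained at $j=\lfloor\log_2m\rfloor$. The function $f$ is increasing, $f(1)=0$, and we must show that $\ell(n,0)=f(n)$.

When there are $m$ leaders, give them weight $1$ and the other experts weight $0$, and use the trimmed rule of width $2^j/m$, where $j=\lfloor\log_2m\rfloor$. Suppose it errs with probability $q$ and $m'$ leaders remain, so $1\le m'\le m$. If $q>0$, Lemma \ref{lem:tails} gives $2m'-m\le2^j(1-2q)$, and hence
$$f(m')\le f_{j-1}(m')\le\tfrac12\left(j-2+m/2^j+1-2q\right)=f(m)-q .$$
If $q=0$, then $f(m')\le f(m)-q$ holds by monotonicity. Summing over the rounds gives $\sum_tq_t\le f(n)$.

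Conversely, assign strings in $\{1,2\}^k$ to the experts so that each string is used once or twice. For $k$ rounds, the experts predict their strings and fair coins decide the outcomes. With probability $(n-2^k)/2^k$ two leaders remain, in which case they disagree in one more round decided by a fair coin. One expert stays perfect, and the expected loss is at least $\frac12\big(k+(n-2^k)/2^k\big)=f(n)$.
\end{proof}

\section{Lower Bound}

The adversary plays two phases, and in each one a group of experts covers all possible outcomes.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Let $V=\sum_{i=0}^b\binom ki$ and $r=\lfloor\log_2V\rfloor$. The first $k+r$ outcomes are independent fair coins with values in $\{1,2\}$, so any forecaster has expected loss at least $(k+r)/2$. It remains to choose the experts' predictions so that one of them errs at most $b$ times.

In the first $k$ rounds, $2^k$ of the experts predict the $2^k$ strings in $\{1,2\}^k$. Whatever the outcomes, exactly $V$ of them make at most $b$ mistakes. In the next $r$ rounds, $2^r$ of these $V$ experts predict the $2^r$ strings in $\{1,2\}^r$, so one of them makes no further mistake. All unspecified predictions and all later outcomes are set to $1$.
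\end{proof}

\section{Algorithm and Upper Bound}

We now combine the trimmed rule with multiplicative weights.

\begin{tcolorbox}
\textsc{Trimmed Weighted Majority}

\medskip
\textbf{Parameter:} $c>1$. Set $\varepsilon=\dfrac{c-1}{c+1}$ and $\lambda=\dfrac{\ln(1+\varepsilon)}{\varepsilon}$, both in $(0,1)$.

\medskip
Every expert starts with weight $1$. In each round:
\begin{itemize}
\item[$\triangleright$] Predict by the trimmed rule of width $\lambda$.
\item[$\triangleright$] Multiply the weight of each expert by $1+\varepsilon$ if it was right, and by $1-\varepsilon=(1+\varepsilon)/c$ if it was wrong.
\end{itemize}
\end{tcolorbox}

\begin{lemma}\label{lem:general}
On every play in which some expert errs at most $b$ times, the algorithm satisfies
$$\sum_{t=1}^Tq_t\le\frac{\log_4n+b\log_4c}{1-\log_2(1+1/c)} .$$
\end{lemma}

\begin{proof}
Round $t$ multiplies the total weight by $1+\varepsilon\mu_t$, where $\mu_t$ is its margin. We claim that this factor is at most $(1+\varepsilon)^{1-2q_t}$. If $q_t=0$, this holds because $\mu_t\le1$. Otherwise Lemma \ref{lem:tails} gives
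$$1+\varepsilon\mu_t\le e^{\varepsilon\mu_t}\le e^{\varepsilon\lambda(1-2q_t)}=(1+\varepsilon)^{1-2q_t}.$$
The final total weight is at least the weight of the best expert, so
$$(1+\varepsilon)^T c^{-b}\le n\,(1+\varepsilon)^{T-2\sum_tq_t}.$$
Cancel $(1+\varepsilon)^T$, take logarithms to base $4$, and note that $2\log_4(1+\varepsilon)=1-\log_2(1+1/c)$.
\end{proof}

It remains to choose $c$. The choice for Theorem \ref{thm:precise} is the one made in \cite{BP19}.

\begin{proof}[Proof of Theorems \ref{thm:ub} and \ref{thm:precise}]
Put $u=1/(c\ln2)$ and suppose $0<u\le1/2$, which implies $c>1$. Then $1-\log_2(1+1/c)\ge1-u\ge1/(1+2u)$, so Lemma \ref{lem:general} yields
\begin{equation}\label{eq:tuned}
\ell(n,b)\le(1+2u)\left(\log_4n+b\log_4c\right).
\end{equation}
For Theorem \ref{thm:precise}, take $c=(\log_2n)/b$. Then $u=b/\ln n<1/2$, and \eqref{eq:tuned} is the stated bound.

For Theorem \ref{thm:ub}, let $L=\log_2(n+1)\ge1$ and take $c=4L$. Then $2u=1/(L\ln4)\le1/L\le1$. Since $\log_4n\le L/2$ and $\log_4c=1+\log_4L\le L$, inequality \eqref{eq:tuned} gives
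\[
\ell(n,b)\le\log_4n+b\,(1+\log_4L)+\frac{L/2+bL}{L}=\log_4n+b\,(\log_4L+2)+\frac12 . \qedhere
\]
\end{proof}

Finally, we recover the conclusion of \cite{BP19} that the bounds match up to $O(b)$.

\begin{corollary}
Uniformly for $1\le b<\ln(n)/2$ and $d\ge2$,
$$\ell(n,b)=\log_4n+b\log_4\frac{\log_2n}{b}+O(b).$$
Moreover, $\ell(n,b)=(1+o(1))\log_4n$ whenever $b=o(\log n)$.
\end{corollary}

\begin{proof}
Let $c=(\log_2n)/b$. The bound of Theorem \ref{thm:precise} exceeds $\log_4n+b\log_4c$ by $\frac b{\ln2}\left(1+\frac{2\log_4c}{c}\right)=O(b)$. In Theorem \ref{thm:lb} we have $k\ge\frac12\log_2n\ge b$, so $\binom kb\ge(k/b)^b\ge(c/2)^b$, and thus $\ell(n,b)\ge\log_4n+b\log_4c-b/2-1$. This proves the first statement. The second follows for $b\ge1$ because $b\log_4c=(\log_2n)(\log_4c)/c$ and $c\to\infty$, and for $b=0$ from Theorems \ref{thm:ub} and \ref{thm:lb}.
\end{proof}

\end{document}
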